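\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathbf{M}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\mathrm{KL}}

\title{A Short Proof of Consistency for\\ Sequential Cooperative Bayesian Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cooperative teacher chooses each example in light of what the learner already believes, and the learner interprets it accordingly. Wang, Wang and Shafto modeled this exchange as Sequential Cooperative Bayesian Inference (SCBI) and proved that the posterior converges in probability to the intended hypothesis. We give a short, elementary proof. Each round multiplies the odds of a wrong hypothesis by a random factor of mean one, and the expected square root of that factor stays a fixed distance below one. This yields almost sure convergence and an explicit exponential error bound. The same update formula gives the exact asymptotic rate, both almost surely and in expectation.
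\end{abstract}

\section{Introduction}
\label{sec:intro}

Examples chosen by a teacher carry more information than their literal content, because the learner can ask why they were chosen. When teaching lasts for several rounds, the answer changes over time: a good example for a beginner may be useless to someone who has nearly understood. The data are then dependent, and the likelihood that the learner should use is a function of the learner's own beliefs.

Reasoning of this kind is studied in cognitive science, in accounts of pedagogy \citep{shafto2014} and of language use \citep{frank2012}. In machine learning it has been formalized as cooperative inference \citep{yang2018}. \citet{wang2020} introduced the sequential model, SCBI, and established its basic guarantee, consistency (their Theorem~3.5). From consistency they derived an asymptotic rate of convergence (their Theorem~3.6).

Their consistency proof, the only one we know of, follows the distribution of the posterior under an operator on measures. It uses four lemmas, regularity of Sinkhorn scaling in the marginals, an equality analysis over two consecutive rounds, and compactness. It gives no bound on the error after a given number of rounds.

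Our aim is a proof that can be checked by a calculation about a single round. We use the classical device of taking square roots of likelihood ratios \citep{kakutani1948,walker2004}. What has to be shown is that cooperation cannot make two hypotheses arbitrarily hard to tell apart, and this can be read directly from the row and column sums of the scaled matrix.

Section~\ref{sec:construction} recalls the model. Section~\ref{sec:consistency} derives the update formula and states the theorems on consistency and rate. Section~\ref{sec:efficiency} turns the error bound into a number of rounds. Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:conclusion} concludes. The two theorems are proved in Appendix~\ref{app:proofs}. The entire consistency proof consists of Proposition~\ref{prop:update} and Appendix~\ref{app:consistency}.

\medskip\noindent
\textbf{Preliminaries.}
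We write $\M_{dj}$ for an entry of a matrix, $\M_{(d,\_)}$ for a row and $\M_{(\_,j)}$ for a column. Dividing each column by its sum gives $\mathcal{N}_{\mathrm{col}}(\M)$. For a distribution $p$ and a function $f$ on a finite set, $\E_p f$ and $\Var_p f$ are the mean and variance of $f$ under $p$. The point mass at $h$ is $\delta_h$, and $\KL(p,q)=\E_p\log(p/q)$.

\section{The Construction}
\label{sec:construction}

There are hypotheses $\mathcal{H}=\{1,\dots,m\}$, with $m\ge2$, and data $\mathcal{D}=\{1,\dots,n\}$. A teacher wishes to convey a fixed $h\in\mathcal{H}$ to a learner. The two share an $n\times m$ matrix $\M$ and the learner's prior $\theta_0$ on $\mathcal{H}$, subject to the following assumptions.

(\textbf{i}) All entries of $\M$ are positive.

(\textbf{ii}) No two columns of $\M$ are proportional.

(\textbf{iii}) $\theta_0(h)>0$.

\medskip\noindent
\textbf{Cooperative Inference.}
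The model is defined by means of the theorem of \citet{sinkhorn1967}: given a positive matrix, and positive target row and column sums with the same total, exactly one matrix with those sums can be obtained by multiplying rows and columns by positive numbers. It is the limit of alternating row and column normalization.

For a distribution $\theta$ on $\mathcal{H}$, let $\M^{\langle n\theta\rangle}$ be this scaling of $\M$ with row sums $1$ and column sums $n\theta$. Any column with $\theta(j)=0$ is set to zero, and the theorem is applied to the others. Thus $\A=\M^{\langle n\theta\rangle}$ satisfies
\begin{equation}\label{eq:scaling}
\A_{dj}=a_d\,\M_{dj}\,b_j,\qquad
\sum_j\A_{dj}=1,\qquad
\sum_d\A_{dj}=n\theta(j),
\end{equation}
where $a_d>0$, $b_j\ge0$, and $b_j=0$ exactly when $\theta(j)=0$. Our proofs use nothing about scaling beyond \eqref{eq:scaling}.

\medskip\noindent
\textbf{Sequential Cooperation.}
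Put $\Theta_0=\theta_0$. In round $k\ge1$ both agents form $\A=\M^{\langle n\Theta_{k-1}\rangle}$. Conditionally on the past, the teacher draws a datum $\D_k$ from the normalized column $h$, which we call $p_k$. The learner adopts row $\D_k$ as the posterior:
\begin{equation}\label{eq:scbi}
p_k(d)=\frac{\A_{dh}}{n\Theta_{k-1}(h)},\qquad
\Theta_k=\A_{(\D_k,\_)}.
\end{equation}
Every $\Theta_k$ has the same support as $\theta_0$, so the denominator never vanishes.

\begin{remark}
\citet{wang2020} allow the agents to hold different row and column scalings of $\M$. By uniqueness in Sinkhorn's theorem, this gives the same process. They also assume $n\ge m$, which we do not need.
\end{remark}

\section{Consistency}
\label{sec:consistency}

SCBI is \emph{consistent} if $\Theta_k\to\delta_h$ in probability, and \emph{strongly consistent} if the convergence is almost sure. To study either, we compare each hypothesis $j$ with $h$ separately.

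\subsection{SCBI as a Multiplicative Update}

Define the posterior odds, the likelihood ratios of the original matrix, and a constant $\kappa\in(0,1]$ by
\[
R_k(j)=\frac{\Theta_k(j)}{\Theta_k(h)},\qquad
\ell_j(d)=\frac{\M_{dj}}{\M_{dh}},\qquad
\kappa=\frac{\min_{d,j}\M_{dj}}{\max_{d,j}\M_{dj}}.
\]

\begin{prop}\label{prop:update}
For all $k\ge1$, $j\in\mathcal{H}$ and $d\in\mathcal{D}$,
\begin{equation}\label{eq:update}
R_k(j)=R_{k-1}(j)\,\frac{\ell_j(\D_k)}{\E_{p_k}\ell_j}
\qquad\text{and}\qquad
p_k(d)\ge\frac{\kappa^2}{n}.
\end{equation}
\end{prop}

\begin{proof}
Let $\A$ be the matrix of round $k$, written as in \eqref{eq:scaling}, and put $c=b_j/b_h$. Then $\A_{dj}=c\,\ell_j(d)\A_{dh}$. Taking $d=\D_k$ gives $R_k(j)=c\,\ell_j(\D_k)$. Summing over $d$ instead, and dividing by $n\Theta_{k-1}(h)$, gives $R_{k-1}(j)=c\,\E_{p_k}\ell_j$. The identity follows.

The row sums give $1/a_d=\sum_i\M_{di}b_i$, so $a_d\ge\kappa a_e$ for all $d,e\in\mathcal{D}$. Since $p_k(d)$ is proportional to $a_d\M_{dh}$, we have $p_k(d)\ge\kappa^2p_k(e)$. Summing over $e$ gives the inequality.
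\end{proof}

\subsection{Convergence of the Posterior}

Let $\uu$ be the uniform distribution on $\mathcal{D}$, and set
\begin{equation}\label{eq:constants}
\rho=\max_{j\ne h}
\left(1-\frac{\kappa^2\Var_{\uu}\sqrt{\ell_j}}{\max_d\ell_j(d)}\right)^{1/2},
\qquad
C=\sum_{j\ne h}\sqrt{\frac{\theta_0(j)}{\theta_0(h)}}.
\end{equation}
By (ii), $\ell_j$ is not constant for $j\ne h$. Hence $0<\Var_{\uu}\sqrt{\ell_j}<\max_d\ell_j(d)$, and $0<\rho<1$.

\begin{thm}[Consistency]\label{thm:consistency}
Under (i)--(iii), for every $k\ge0$,
\[
\E\,\|\Theta_k-\delta_h\|_1\le C\rho^k .
\]
Moreover, $\Theta_k\to\delta_h$ almost surely, and hence in probability.
\end{thm}

\begin{remark}
Convergence in probability is Theorem~3.5 of \citet{wang2020}. As there, $h$ is arbitrary and the prior may lie on the boundary of the simplex.
\end{remark}

\noindent
\textbf{Rate of Convergence.}
For $j\ne h$ let
\[
K_j=\log\E_{\uu}\ell_j-\E_{\uu}\log\ell_j .
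\]
This is the divergence that appears in \citet{wang2020}. Indeed, their matrix
$\M^\sharp=\mathcal{N}_{\mathrm{col}}\big(\mathrm{diag}(\M_{(\_,h)})^{-1}\M\big)$
has column $h$ equal to $\uu$ and column $j$ equal to $\ell_j/(n\E_{\uu}\ell_j)$, so
$K_j=\KL(\M^\sharp_{(\_,h)},\M^\sharp_{(\_,j)})$.

\begin{thm}\label{thm:rate}
Assume (i)--(iii), and suppose that $J=\{j\ne h:\theta_0(j)>0\}$ is not empty. Then
\[
\frac1k\log\frac{\Theta_k(h)}{1-\Theta_k(h)}\longrightarrow\min_{j\in J}K_j
\]
almost surely and in $L^1$. In particular, the expectations converge to this limit.
\end{thm}

\begin{remark}
Convergence of the expectations is Theorem~3.6 of \citet{wang2020}. The minimum there is written over all $j\ne h$, which presumes a prior of full support: a hypothesis of prior probability zero never reappears and cannot affect the rate. If $J$ is empty, then $\Theta_k=\delta_h$ for all $k$.
\end{remark}

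\section{Sample Efficiency}
\label{sec:efficiency}

Theorem~\ref{thm:consistency} also says how long teaching needs to last. By Markov's inequality,
\[
\Pr\big(\|\Theta_k-\delta_h\|_1\ge\epsilon\big)\le C\rho^k/\epsilon
\qquad\text{for every }\epsilon>0 .
\]
For the uniform prior, $C=m-1$. In that case, for $\epsilon,\eta\in(0,1)$, the error is below $\epsilon$ with probability at least $1-\eta$ at any round
\[
k\ge\frac{\log\big((m-1)/(\epsilon\eta)\big)}{\log(1/\rho)} .
\]
We have not optimized $\rho$, and the bound is conservative when $\kappa$ is small. The exact exponent along almost every teaching sequence is given by Theorem~\ref{thm:rate}.

\section{Related Work}
\label{sec:related}

The model, the consistency theorem and the formula for the rate are due to \citet{wang2020}. They show that $\E\,\Theta_k(h)$ is nondecreasing and that $\E\,R_k(j)$ is constant. The first quantity can fail to increase in a given round, so they analyze two rounds together and use compactness to show that each region $\{a\le\theta(h)\le b\}$, $0<a<b<1$, loses its mass. The second quantity then rules out escape toward $\theta(h)=0$. The identity in \eqref{eq:update} is a pathwise form of two facts they use, conservation of the expected odds and invariance of cross-ratios under scaling. Passing to square roots gives a quantity that contracts in every round and from every belief, so the simplex need not be divided into regions. Continuity and invertibility of the update maps are not needed either. Later work by the same authors places Bayesian and cooperative learners in a common family using unbalanced optimal transport \citep{wang2023}.

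Square roots of likelihood ratios are a standard tool, notably in the work of \citet{kakutani1948} on product measures. The closest model for Appendix~\ref{app:consistency} is the proof of Theorem~4 in \citet{walker2004}, which contracts their conditional expectations to obtain posterior consistency for i.i.d.\ data. Related Lyapunov functions are used for quantum measurement \citep{cardona2019}. We claim no novelty for this device. Our contribution is to observe that SCBI supplies a uniform contraction factor, through Proposition~\ref{prop:update}.

In their study of iterated Bayesian updates, \citet{bauer2012} identify the ratio of posterior to prior as the density of the law of the data under one hypothesis with respect to the mixture law. Appendix~\ref{app:rate} uses the same change of measure. It is especially convenient for SCBI, where the unit row sums make the mixture law i.i.d.\ uniform.

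\section{Conclusions}
\label{sec:conclusion}

The consistency of SCBI rests on two features of matrix scaling. Likelihood ratios change only by a factor that does not depend on the datum, and the teacher gives every datum a probability bounded away from zero. Together these force the square roots of the posterior odds to decay geometrically in expectation, which gives strong consistency with a finite-sample bound. The argument assumes that the agents share a prior and, up to scaling, a matrix. It leaves open the questions about stability under disagreement raised by \citet{wang2020}.

\appendix

\section{Proofs of the Convergence Theorems}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:consistency}}
\label{app:consistency}

\begin{proof}
Fix $j\ne h$. Since $p_k\ge\kappa^2\uu$, every function $f$ on $\mathcal{D}$ satisfies
\[
\Var_{p_k}f\ge\kappa^2\,\E_{\uu}(f-\E_{p_k}f)^2\ge\kappa^2\Var_{\uu}f .
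\]
Taking $f=\sqrt{\ell_j}$ and recalling \eqref{eq:constants}, we get
\[
\frac{\big(\E_{p_k}\sqrt{\ell_j}\big)^2}{\E_{p_k}\ell_j}
=1-\frac{\Var_{p_k}\sqrt{\ell_j}}{\E_{p_k}\ell_j}\le\rho^2 .
\]
By the identity in \eqref{eq:update}, therefore,
\[
\E\Big[\sqrt{R_k(j)}\;\Big|\;\D_1,\dots,\D_{k-1}\Big]\le\rho\sqrt{R_{k-1}(j)},
\]
and by induction $\E\sqrt{R_k(j)}\le\rho^k\sqrt{R_0(j)}$.

Next, $2\sqrt{\Theta_k(j)\Theta_k(h)}\le\Theta_k(j)+\Theta_k(h)\le1$, which gives $2\Theta_k(j)\le\sqrt{R_k(j)}$. Hence
\[
\E\,\|\Theta_k-\delta_h\|_1=\sum_{j\ne h}\E\big[2\Theta_k(j)\big]\le C\rho^k .
\]
The series $\sum_k\|\Theta_k-\delta_h\|_1$ thus has finite expectation. It is finite almost surely, so its terms tend to zero almost surely.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}
\label{app:rate}

\begin{proof}
For $j\in J$, iterating \eqref{eq:update} gives
\begin{equation}\label{eq:logodds}
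\frac1k\log\frac{R_k(j)}{R_0(j)}
=\frac1k\sum_{i=1}^k\log\ell_j(\D_i)-\frac1k\sum_{i=1}^k\log\E_{p_i}\ell_j .
\end{equation}
We find the limits of the two averages in turn.

Given data $d_1,\dots,d_k$, let $\theta_1,\dots,\theta_k$ be the posteriors they produce. By \eqref{eq:scbi}, the probability of these data telescopes:
\[
\Pr(\D_1=d_1,\dots,\D_k=d_k)
=\prod_{i=1}^k\frac{\theta_i(h)}{n\theta_{i-1}(h)}
\le\frac{n^{-k}}{\theta_0(h)} .
\]
So the law of $(\D_i)_{i\ge1}$ is at most $1/\theta_0(h)$ times the law of an i.i.d.\ uniform sequence. This holds for events involving finitely many rounds by summation, and then for all events by the monotone class theorem. Any event that is null for i.i.d.\ uniform data is therefore null for SCBI. By the strong law of large numbers, the first average in \eqref{eq:logodds} tends to $\E_{\uu}\log\ell_j$ almost surely.

The entries of a scaled matrix in \eqref{eq:scaling} are at most $1$, so $p_i(d)\le1/(n\Theta_{i-1}(h))$. By Theorem~\ref{thm:consistency}, almost surely $\limsup_i p_i(d)\le1/n$ for every $d$. Since $p_i$ sums to $1$, this forces $p_i\to\uu$, and the second average tends to $\log\E_{\uu}\ell_j$.

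We have shown that $\frac1k\log R_k(j)\to-K_j$ almost surely for each $j\in J$. Now put
\[
Q_k=\frac{1-\Theta_k(h)}{\Theta_k(h)}=\sum_{j\in J}R_k(j).
\]
This lies between $\max_{j\in J}R_k(j)$ and $m\max_{j\in J}R_k(j)$, so $-\frac1k\log Q_k\to\min_{j\in J}K_j$ almost surely.

Finally, $\kappa\le\ell_j\le\kappa^{-1}$, so \eqref{eq:update} gives $\kappa^2Q_{k-1}\le Q_k\le\kappa^{-2}Q_{k-1}$. Thus $|\frac1k\log Q_k|\le|\log Q_0|+2\log(1/\kappa)$ for all $k\ge1$, and bounded convergence gives the limit in $L^1$.
\end{proof}

\end{document}
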